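# Sharp Overlap Conditions for Compressive Network Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network data often record only the low order interactions produced by a collection of overlapping groups. Jiang, Yao, Liu and Guibas showed that basis pursuit recovers weighted $k$-cliques from observations on $j$-sets if any two cliques share at most $j-2$ nodes. For a graph this means that the cliques are disjoint. We replace their hypothesis by a much weaker inequality, which allows large overlaps and whose constant is optimal for every $j$. We then show that, with overlaps at most $r\ge j-1$, the smallest number of cliques on which basis pursuit can fail has order $(k/r)^{j-1}$. Asymptotically this number is $2k/r$ for graphs, $8(k/r)^2$ for $j=3$ and even or growing $r$, and $2k^{j-1}$ for $r=j-1$. No other reconstruction method has better thresholds. We also prove stable recovery under bounded noise.

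## 1 Introduction

In many networks the observed interactions come from larger hidden groups, such as teams, sets of coauthors or social circles. Jiang et al. (2011) proposed to find these groups by compressed sensing. In their model each $k$-clique carries a weight, each $j$-set reports the total weight of the cliques containing it, and the weights are reconstructed by $\ell_1$ minimization. Their main theorem guarantees exact recovery when the overlaps are at most $j-2$. Their results for larger overlaps require either $j\ge (k+1)/2$ or a pruned dictionary.

Other guarantees are roughly of two kinds, *probabilistic* and *deterministic*. The first kind includes thresholds for reconstructing a random hypergraph from its graph projection (Bresler et al., 2025; Morgan and Guo, 2026). Deterministic results for graphs assume a pure node in each community (Kaufmann et al., 2015; Mao et al., 2016), linearly independent pairwise intersections (Kueng and Tropp, 2019), or few memberships per node (Bhattacharya et al., 2021). For general $j$, fewer than $2^j$ cliques with positive weights are always identifiable (Deza et al., 1983; Betti et al., 2026). Design theory studies *Steiner trades*, which are pairs of disjoint unweighted families that have overlaps at most $j-1$ and produce the same data. For $j=2$ their minimum size is $2k-2$ (Gray and Ramsay, 2000). See Asgari and Soltankhah (2008) for bounds when $j\ge3$.

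In this paper we keep the program and the full dictionary of Jiang et al., and prove two worst-case results. Theorem 1 guarantees recovery when a *crowding index* of the support is below one. It contains their theorem as a special case, and the threshold cannot be raised. Theorem 2 determines how many cliques can be recovered when only a bound on the overlaps is known. It also shows that the minimum size of a Steiner trade is $(2+o(1))k^{j-1}$ for each fixed $j$, which to our knowledge is new for $j\geq3$.

Section 2 introduces the crowding index, and Section 3 formulates the reconstruction programs. Section 4 contains the counterexamples and the recovery theorems. Section 5 lists what remains open.

## 2 Main Idea

We first fix notation. Let $V$ be a finite set of nodes, let $2\le j<k$, and put $m=j-1$. We write $I(\cdot)$ for the indicator function and $x_\pm$ for the positive and negative parts of a vector $x$. Let $T$ be a family of $k$-subsets of $V$, called cliques. Let $1\le r<k$ be an integer such that distinct cliques share at most $r$ nodes, and put $\rho=r/k$.

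Let $N(S)$ be the number of cliques of $T$ containing the set $S$, and write $N(u)=N(\{u\})$. For a $k$-set $\tau$, the symbols $\mathbb P_\tau$ and $\mathbb E_\tau$ refer to a uniform $m$-subset $S\subset\tau$ and an independent uniform node $v\in\tau$.

The idea is to measure how the $m$-sets are shared. Define the *multiplicity* of $T$, and the *load* of a node $u$ on a clique $\sigma\in T$, by
$$\kappa=\max_{\sigma\in T}\mathbb E_\sigma N(S),\qquad \lambda(\sigma,u)=\mathbb P_\sigma\big(S\cup\{u\}\text{ lies in a clique of }T\setminus\{\sigma\}\big).$$
Let $\lambda_{\rm in}$ be the largest load with $u\in\sigma$, and $\lambda_{\rm out}$ the largest load with $u\notin\sigma$. The *crowding index* is
$$\chi=\lambda_{\rm in}+\lambda_{\rm out}+\rho\kappa^2 .$$
None of these quantities increases on passing to a subfamily.

**Example 1 (Small Overlaps).** If the overlaps are at most $j-2$, then $\kappa=1$ and all loads vanish. Taking $r=j-1$ gives $\chi=\rho<1$.

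**Example 2 (Locally Sparse Networks).** Suppose each clique meets at most $D$ others in $m$ or more nodes. Since $\binom rm/\binom km\le\rho^m$,
$$\lambda(\sigma,u)\le N(u)\rho^m,\qquad \kappa\le 1+D\rho^m. \tag{1}$$
For small $\rho$ we therefore have $\chi<1$ once $N(u)\ll(k/r)^{j-1}$ for all $u$ and $D\ll (k/r)^{j-1/2}$. The total number of cliques is unrestricted.

**Example 3 (Graphs).** If $j=2$ and each node lies in at most $\Delta$ cliques, then $\chi\le\rho\Delta(\Delta+2)$. The resulting condition $k\gtrsim r\Delta^2$ agrees with the known large-clique criterion for line graphs of hypergraphs (Bhattacharya et al., 2021).

## 3 Radon Basis Pursuit

### 3.1 Mathematical Formulation

Let $A$ have rows indexed by $j$-sets $J$, columns indexed by all $k$-sets $\tau$, and entries $I(J\subset\tau)$. Up to a scalar, this is the Radon basis matrix of Jiang et al. Their programs are
$$(\mathcal P_1)\quad\min\|x\|_1\ \text{ s.t. } Ax=b,\qquad\qquad(\mathcal P_{1,\delta})\quad\min\|x\|_1\ \text{ s.t. }\|Ax-b\|_\infty\le\delta.$$
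Let $x_0$ be a signal with support $T$, and put $s=|T|$. We say that $x_0$ is *recovered* if it is the unique solution of $\mathcal P_1$ with $b=Ax_0$.

A function on $k$-sets has *degree at most $i$* if it is a linear combination of the functions $\tau\mapsto I(S\subset\tau)$ with $|S|\le i$. Degrees are subadditive under multiplication. For $|S|\le j$, the rows $J\supset S$ of $A$ sum to $\binom{k-|S|}{j-|S|}I(S\subset\tau)$. Hence
$$Ah=0\quad\Longrightarrow\quad\langle p,h\rangle=0\ \text{ for every $p$ of degree at most } j. \tag{2}$$

### 3.2 Connection with Null Designs

A nonzero $h$ with $Ah=0$ is called a *null design*. Its *positive side* is $\{\tau:h_\tau>0\}$. By (2), $\sum_\tau h_\tau=0$, so the positive side is nonempty.

**Proposition 1.**

1. *A signal $x_0\ge0$ fails to be recovered if and only if $T$ contains the positive side of a null design.*
2. *If $r\le j-1$ and both $(x_0)_+$ and $(x_0)_-$ are recovered, then so is $x_0$.*

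*Proof.* For part 1, any solution $\hat x$ satisfies $\sum_\tau\hat x_\tau=\|x_0\|_1\ge\|\hat x\|_1$, so $\hat x\ge0$. If $\hat x\ne x_0$, then $x_0-\hat x$ is a null design with positive side in $T$. Conversely, given such a null design $h$ and a small $t>0$, the vector $x_0-th$ is nonnegative and has the same data and norm as $x_0$.

For part 2 we use the certificate of Jiang et al.,
$$p(\tau)=\binom kj^{-1}\sum_{\sigma\in T}\mathrm{sign}(x_{0\sigma})\binom{|\sigma\cap\tau|}{j}.$$
No $j$-set lies in two cliques of $T$, so $|p|\le1$ everywhere and $p=\mathrm{sign}(x_0)$ on $T$. For a solution $\hat x$, (2) gives
$$\|x_0\|_1=\langle p,\hat x\rangle\le\|\hat x\|_1\le\|x_0\|_1. \tag{3}$$
Thus $p=\mathrm{sign}(\hat x)$ on the support of $\hat x$. If $\hat x_\tau>0$, every $j$-subset of $\tau$ therefore lies in a positive clique of $T$, and similarly for negative entries. These two collections of $j$-sets are disjoint, so $A\hat x_\pm=A(x_0)_\pm$. Nonnegative vectors with equal data have equal norms, and hence $\hat x_\pm=(x_0)_\pm$. ∎

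We will repeatedly use a weighted form of the second moment argument of Johnson (1962).

**Lemma 1.** *Let $y\in\mathbb R^T$ be nonnegative, let $\emptyset\ne W\subset V$, and put $X=|W|^{-1}\sum_\sigma y_\sigma|\sigma\cap W|$. Then*
$$X^2\le\|y\|_\infty X+\frac r{|W|}\|y\|_1^2,\qquad\text{and hence}\qquad X\le\|y\|_\infty+\sqrt{r/|W|}\,\|y\|_1 .$$

*Proof.* The function $u\mapsto\sum_\sigma y_\sigma I(u\in\sigma)$ has mean $X$ on $W$, so its mean square is at least $X^2$. In the mean square, the diagonal terms contribute at most $\|y\|_\infty X$ and the others at most $r\|y\|_1^2/|W|$. ∎

## 4 Mathematical Theory

### 4.1 Failure of Recovery

Call two disjoint families *indistinguishable* if their indicator vectors have the same image under $A$. No method can recover both. Our first example applies the standard two-point doubling construction for trades to Reed–Solomon codes.

**Proposition 2.** *Let $m\le r\le k-2$, let $\ell=\lfloor r/m\rfloor$, and let $q\ge(k-1)/\ell$ be prime. There are indistinguishable families $T,T'$, each consisting of $2q^m$ cliques with overlaps at most $r$. If $r=m$ and $k=q+1\to\infty$, then $T$ has $\lambda_{\rm in}+\rho\kappa^2\to0$.*

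*Proof.* Choose $\alpha_1,\dots,\alpha_{k-1}\in\mathbb F_q$, using no value more than $\ell$ times. The nodes are the pairs in $\{1,\dots,k-1\}\times\mathbb F_q$ and two further nodes $\infty_0,\infty_1$. Consider the polynomials $f$ of degree at most $m$ whose coefficient $c(f)$ in degree $m$ is $0$ or $1$. Put $\Gamma_f=\{(i,f(\alpha_i)):1\le i<k\}$ and
$$T=\{\Gamma_f\cup\{\infty_{c(f)}\}\},\qquad T'=\{\Gamma_f\cup\{\infty_{1-c(f)}\}\}.$$
For $f\neq f'$ we have $|\Gamma_f\cap\Gamma_{f'}|\le m\ell\le r<k-1$. This improves to $(m-1)\ell\le r-1$ if $c(f)=c(f')$. So the families are disjoint and have the stated sizes and overlaps.

A $j$-set containing both or neither of $\infty_0,\infty_1$ is covered equally often by $T$ and $T'$. Suppose it contains exactly one. Its other $m$ nodes either impose inconsistent conditions or prescribe $f$ at $i\le m$ distinct points. Accordingly there are $0$ or $q^{m-i}$ choices of $f$ for each value of $c(f)$, and the counts again agree.

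Now let $r=m$ and $k=q+1$. An $m$-subset of a clique has $N(S)=2$ if it avoids $\infty_0,\infty_1$, and $N(S)=q$ otherwise. Thus $\kappa\le m+2$. No $j$-set lies in two cliques, so $\lambda_{\rm in}\le m/k$. ∎

The second example is the quadric trade studied by Krotov et al. (2014). We only need to compute its index.

**Proposition 3.** *For each prime $q$ there are indistinguishable families with $k=\frac{q^{j+1}-1}{q-1}$ and $r=\frac{q^{j-1}-1}{q-1}$. As $q\to\infty$, they satisfy $\lambda_{\rm in}+\lambda_{\rm out}\to0$ and $\rho\kappa^2\le1+o(1)$.*

*Proof.* Take a hyperbolic quadratic form on $\mathbb F_q^{2j+2}$. We use the following classical facts (see Brouwer et al., 1989, §9.4). Its maximal totally singular subspaces have dimension $j+1$ and fall into two classes. Two members of one class meet in even codimension. For $i\ge1$, a totally singular subspace of dimension $j+1-i$ lies in exactly $\prod_{l=1}^{i-1}(q^l+1)$ members of each class.

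Regard these subspaces as sets of projective points. Any $j$ points span a space of dimension at most $j$, so the two classes are indistinguishable. They have the stated $k$ and $r$, and $\rho\le q^{-2}$.

Draw the points of $S\subset\sigma$ one at a time. If $S$ spans dimension $m-i$, then $i$ of the draws fall in the span of the earlier ones, which has codimension at least $i+2$ in $\sigma$. This has probability $O(q^{-i(i+2)})$. We have $N(S)=q+1$ for $i=0$, and $N(S)=O(q^{(i+1)(i+2)/2})$ for $i\ge1$. Hence $\kappa\le q+O(1)$.

If $u\notin\sigma$ and $S\cup\{u\}$ lies in a clique, then $S$ lies in the hyperplane $u^\perp\cap\sigma$ of $\sigma$. This has probability at most $1/q$. If $u\in\sigma$ and $S\cup\{u\}$ lies in a second clique, then it spans dimension at most $j-1$. This has probability $O(q^{-2})$. ∎

### 4.2 Exact Recovery Conditions

**Theorem 1.** *For $j\ge2$ and $0<\eta<1$ there is $\gamma=\gamma(j,\eta)>0$ with the following property. If the support of $x_0$ satisfies*
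$$\chi=\lambda_{\rm in}+\lambda_{\rm out}+\frac rk\,\kappa^2\le1-\eta,$$
*then $x_0$ is recovered in each of these cases:*

1. *$x_0\ge0$. Here $\lambda_{\rm out}+\rho\kappa^2<1$ already suffices.*
2. *The signs are arbitrary and $r\le j-1$.*
3. *The signs are arbitrary and $r\le\gamma k$.*

By Example 1, case 2 contains the theorem of Jiang et al. Propositions 2 and 3 each give unrecoverable families with $\chi\to1$. The index is carried by $\lambda_{\rm out}$ in the first and by $\rho\kappa^2$ in the second. So for every $j$, neither of these two terms can be given a smaller coefficient, whatever the reconstruction method.

Case 3 follows from a dual certificate in the sense of Candès and Tao (2005). For later use we allow an exceptional set $H\subset V$ of *hubs*, whose loads are not controlled. Let $\chi_H$ be defined like $\chi$, with the loads maximized only over $u\notin H$. Write
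$$\tau^\circ=\tau\setminus H,\qquad d(\tau,\sigma)=|\tau^\circ\triangle\sigma^\circ|/k\le 2,\qquad d(\tau)=\min_{\sigma\in T}d(\tau,\sigma).$$

**Lemma 2.** *Let $0<\eta<1$ and $\beta=\eta^2/(100j)$. There is $\gamma=\gamma(j,\eta)>0$ such that the following holds. Assume $\rho\le\gamma$, $|H|\le\gamma k$ and $\chi_H\le1-\eta$, and let $\varepsilon\in\{\pm1\}^T$. If $H\ne\emptyset$, assume also that some $g$ of degree at most $m$ satisfies*
$$g(\sigma)=\varepsilon_\sigma,\qquad \frac{|H|}k\,|g(\tau)-g(\sigma)|\le\gamma\, d(\tau,\sigma) \tag{4}$$
*for all $\sigma\in T$ and all $k$-sets $\tau$. Then:*

1. *Some $p$ of degree at most $j$ satisfies $p(\tau)=\varepsilon_\sigma$ whenever $\tau^\circ=\sigma^\circ$, and $|p(\tau)|\le1-\beta^2d(\tau)/4$ for all $\tau$. If $H=\emptyset$, then $p=A^*\psi$ with $\|\psi\|_1\le s$.*
2. *Let $\varepsilon=\mathrm{sign}(x_0)$ on $T$, and let $\hat x$ solve $\mathcal P_1$. Every $\tau$ with $\hat x_\tau\ne0$ has $\tau^\circ=\sigma^\circ$ and $\mathrm{sign}(\hat x_\tau)=\varepsilon_\sigma$ for some $\sigma\in T$. Moreover $\sum_{\tau:\tau^\circ=\sigma^\circ}\hat x_\tau=x_{0\sigma}$ for each $\sigma\in T$.*

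*Proof of Theorem 1.* Suppose case 1 fails. By Proposition 1 we may pass to a subfamily and assume that $T$ is the positive side of a null design $h$.

The function $\tau\mapsto\mathbb E_\tau N(S)$ has degree at most $m$, so by (2) its averages with weights $h_+$ and $h_-$ agree. Hence some $\tau$ with $h_\tau<0$ has $\mathbb E_\tau N(S)\le\kappa$. By (2) again, every set of at most $j$ nodes of $\tau$ lies in a clique of $T$.

Apply Lemma 1 with $W=\tau$ and $y_\sigma=\mathbb P_\tau(S\subset\sigma)$. We have $\|y\|_1\le\kappa$ and $X=\mathbb E_\tau N(S\cup\{v\})\ge1$. Given $\sigma\in T$, pick $u\in\tau\setminus\sigma$. For every $m$-set $S\subset\sigma\cap\tau$, the set $S\cup\{u\}$ lies in a clique other than $\sigma$. Thus $y_\sigma\le\lambda(\sigma,u)\le\lambda_{\rm out}$. The lemma gives
$$1\le\frac{\lambda_{\rm out}}X+\frac{\rho\kappa^2}{X^2}\le\lambda_{\rm out}+\rho\kappa^2,$$
a contradiction.

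Case 2 follows from case 1 and Proposition 1. Case 3 is part 2 of Lemma 2 with $H=\emptyset$. ∎

*Proof of Lemma 2.* We first describe the plan. The certificate counts $j$-sets that lie in only one clique, and discounts those built on a heavily shared $m$-set. Lemma 1 shows that a $k$-set with a high count must be close to a clique of $T$. Near a clique, the loads control how the count changes. A similar division into far and near regions is used in super-resolution (Candès and Fernandez-Granda, 2014).

In this proof, $\lambda_{\rm in}$ and $\lambda_{\rm out}$ are the maxima over $u\notin H$. The symbol $o(1)$ denotes a quantity that tends to zero with $\gamma$, uniformly for fixed $j$ and $\eta$. In particular $1/k\le\rho=o(1)$ and $\kappa\rho\le\sqrt\rho=o(1)$.

*Construction.* Say that a pair $(S,v)$ *belongs to* $\sigma\in T$ if $v\notin S$, $S\cup\{v\}\subset\sigma^\circ$ and $N(S\cup\{v\})=1$. Put
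$$\omega(S)=\max\{0,\,1-\beta N(S)/\kappa\},\qquad K_\sigma(\tau)=\mathbb E_\tau\big[\omega(S)\,I((S,v)\text{ belongs to }\sigma)\big].$$
The function $K_\sigma$ is a nonnegative combination of rows of $A$. It depends only on $\tau^\circ$ and vanishes on $T\setminus\{\sigma\}$.

We have $\mathbb E_\sigma\omega(S)\ge1-\beta$. The other cliques through a given $S\subset\sigma$ cover at most $N(S)r$ nodes of $\sigma$. So a random pair in $\sigma$ fails to belong to $\sigma$ with probability at most $m/k+j|H|/k+\kappa\rho=o(1)$. Therefore $1-\beta-o(1)\le K_\sigma(\sigma)\le1$.

Let $w(\tau)=|\tau\cap H|/k=1-|\tau^\circ|/k$ and $\zeta=\lambda_{\rm out}+\eta/2\le 1$. Define
$$p=\sum_{\sigma\in T}\varepsilon_\sigma c_\sigma K_\sigma+\zeta gw,\qquad c_\sigma=\frac{1-\zeta w(\sigma)}{K_\sigma(\sigma)},$$
omitting the last term of $p$ when $H=\emptyset$. Then $p$ has degree at most $j$. By (4), $p(\tau)=\varepsilon_\sigma$ whenever $\tau^\circ=\sigma^\circ$. We also have
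$$1-o(1)\le c_\sigma\le(1-\beta)^{-1}+o(1),\qquad |gw|\le3\gamma. \tag{5}$$
If $H=\emptyset$, each $c_\sigma K_\sigma$ is a convex combination of rows of $A$, which gives $\|\psi\|_1\le s$.

Fix $\tau$ and put $F=\sum_\sigma K_\sigma(\tau)$. A pair belongs to at most one clique, so $F\le\mathbb E_\tau\omega(S)$.

*The case $F\le1-\beta-\beta^2$.* By (5), $|p(\tau)|\le1-\beta^2+o(1)\le1-\beta^2/2$. This suffices because $d(\tau)\le2$.

*The case $F>1-\beta-\beta^2$.* We first locate a nearby clique. Put $y_\sigma=\mathbb P_\tau(\omega(S)>0,\ S\subset\sigma)$. Then
$$\|y\|_1=\mathbb E_\tau\big[N(S)I(\omega(S)>0)\big]\le\frac\kappa\beta\,\mathbb E_\tau[1-\omega(S)]\le(1+\beta)\kappa .$$
In Lemma 1 with $W=\tau$ we have $X\ge F\ge1-2\beta$. Since $(1+\beta)^2/(1-2\beta)\le1+5\beta$,
$$\|y\|_\infty\ge X-\frac{\rho\|y\|_1^2}X\ge1-\rho\kappa^2-7\beta\ge\lambda_{\rm out}+\frac\eta2 .$$
Let $\sigma$ attain this maximum, and put
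$$U=\sigma^\circ\setminus\tau,\quad Y=\tau^\circ\setminus\sigma,\quad d_-=|U|/k,\quad d_+=|Y|/k .$$
For each $v\in Y$, at least $\frac\eta2\binom km$ of the $m$-sets $S\subset\sigma\cap\tau$ have $N(S\cup\{v\})=0$. Hence $\eta d_+/2\le1-F\le2\beta$, that is,
$$d_+\le\eta/(25j). \tag{6}$$

We now compare $p(\tau)$ with $p(\sigma)$. In passing from $\sigma$ to $\tau$, the function $K_\sigma$ gains no pairs and loses all pairs with $v\in U$. For a fixed $v\in U$, the pair $(S,v)$ fails to belong to $\sigma$ for at most a fraction $\lambda_{\rm in}+o(1)$ of the $m$-sets $S\subset\sigma$. Thus
$$c_\sigma\big(K_\sigma(\sigma)-K_\sigma(\tau)\big)\ge(1-\lambda_{\rm in}-\beta-o(1))\,d_-. \tag{7}$$

Next consider a pair in $\tau$ that has $\omega(S)>0$ and belongs to some $\sigma'\ne\sigma$. It lies in $\tau^\circ$ but not in $\sigma$, so it meets $Y$. There are three possibilities.

- If $v\in Y$ and $S$ avoids $Y$, then $S\subset\sigma$. Such pairs have probability at most $\lambda_{\rm out}d_+$.
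- If $v\in Y$ and $S$ meets $Y$, the probability is at most $md_+^2\le\eta d_+/25$, by (6).
- If $v\notin Y$, then $S$ meets $Y$ and $v\in\sigma\cap\sigma'$. Fewer than $\kappa/\beta$ cliques contain $S$, so the probability is at most $md_+\kappa\rho/\beta=o(1)d_+$.

Together with (5), this gives
$$\sum_{\sigma'\ne\sigma}c_{\sigma'}K_{\sigma'}(\tau)\le(\lambda_{\rm out}+\eta/10)\,d_+. \tag{8}$$
Finally, $w(\tau)-w(\sigma)=d_--d_+$, so (4) gives
$$\varepsilon_\sigma g(\tau)w(\tau)-w(\sigma)\le d_--d_++\gamma(d_-+d_+). \tag{9}$$
When $H=\emptyset$, the left side of (9) is zero and $d_-=d_+$, so (9) still holds.

We have $\varepsilon_\sigma p(\sigma)=1$ and $1-\lambda_{\rm in}-\zeta\ge\eta/2$. Combining (7)–(9),
$$\begin{aligned}\varepsilon_\sigma p(\tau)-1&\le-(1-\lambda_{\rm in}-\zeta-\beta-o(1))\,d_--(\zeta-\lambda_{\rm out}-\eta/10-o(1))\,d_+\\&\le-\frac\eta4\,d(\tau,\sigma).\end{aligned}$$
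In the other direction, (5), (6) and (8) give $\varepsilon_\sigma p(\tau)\ge-d_+-3\gamma\ge-1/2$. This proves part 1.

*Proof of part 2.* The chain (3) holds for this $p$, so $p=\mathrm{sign}(\hat x)$ on the support of $\hat x$. By part 1, this gives the first assertion. The second follows by applying (2) to $K_\sigma$ and $\hat x-x_0$. ∎

### 4.3 Detecting Cliques with Bounded Overlaps

We now assume that only the overlap bound is known. Let $s_j(k,r)$ be the smallest support size of a signal, on any node set, that has overlaps at most $r$ and is not recovered. The theorem of Jiang et al. says that no such signal exists for $r\le j-2$. The next theorem treats all remaining values of $r$.

**Theorem 2.** *Fix $j\ge2$.*

1. *There are $c_j,C_j>0$ such that, for all $k>j$ and $j-1\le r<k$,*
$$c_j(k/r)^{j-1}\le s_j(k,r)\le C_j(k/r)^{j-1}.$$
2. *As $k/r\to\infty$, we have $s_2(k,r)\sim2k/r$. If in addition $r$ is even or $r\to\infty$, then $s_3(k,r)\sim8(k/r)^2$.*
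3. *As $k\to\infty$, we have $s_j(k,j-1)\sim2k^{j-1}$.*

The lower bounds hold for arbitrary real weights. The upper bounds come from two indistinguishable families with unit weights, both obeying the overlap bound. Basis pursuit is thus optimal among all methods, up to a constant factor in part 1 and asymptotically in parts 2 and 3. A Steiner trade is a null design, and Proposition 2 with $r=j-1$ gives one. So part 3 also proves the claim about Steiner trades in the introduction.

Near the threshold a few nodes may have large loads, as $\infty_0$ and $\infty_1$ do in Proposition 2. The following lemma shows that they can cause failure only through a linear dependence of lower order.

**Lemma 3.** *There is $c=c(j)>0$ with the following property. Suppose $\rho\le c$ and $s\le c\rho^{-m-1/2}$, and let $H=\{u:N(u)>\rho^{-m}/8\}$. Then*
$$|H|\le256\,r\,(s\rho^m)^2,$$
*and the hypotheses of Lemma 2 on $\rho$, $|H|$ and $\chi_H$ hold with $\eta=1/2$.*

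*Suppose further that $x_0$ is not recovered, and that some $g$ of degree at most $m$ satisfies (4) for the signs of $x_0$. Then there is a nonzero $\nu\in\mathbb R^T$ with*
$$\sum_{\sigma\in T}\nu_\sigma I(S\subset\sigma^\circ)=0\qquad\text{for all }|S|\le m. \tag{10}$$

For $x_0\ge0$ we may take $g\equiv1$. Part 2 of Lemma 2 then remains informative well above the threshold of Theorem 2. With up to $c(k/r)^{j-1/2}$ cliques, every solution gives the correct cliques and weights once the hubs are deleted.

*Proof of Lemma 3.* If $H\neq\emptyset$, Lemma 1 with $y\equiv1$ and $W=H$ gives $\rho^{-m}/8\le1+s\sqrt{r/|H|}$. For $c\le1/16$ this yields $|H|\le256r(s\rho^m)^2\le256c^2k$. By (1), $\chi_H\le1/4+(\sqrt c+c)^2$. The first claim follows for small $c$.

Let $\hat x\ne x_0$ be a solution. By part 2 of Lemma 2, its support contains some $\tau_0\notin T$, and $\tau_0^\circ=\sigma_0^\circ$ for some $\sigma_0\in T$. Pick $u\in\tau_0\setminus\sigma_0$ and put
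$$\nu_\sigma=\sum_{\tau:\ \tau^\circ=\sigma^\circ,\ u\in\tau}(\hat x-x_0)_\tau .$$
The sets $\sigma^\circ$ are distinct, since the functions $K_\sigma$ separate them. So $x_0$ contributes nothing to $\nu_{\sigma_0}$, while the nonzero contributions of $\hat x$ share one sign. Hence $\nu_{\sigma_0}\ne0$. Applying (2) to $I(u\in\tau)I(S\subset\tau^\circ)$ gives (10). ∎

*Proof of Theorem 2.* All upper bounds follow from Proposition 2 with the least admissible prime $q$. For part 1 we use Bertrand's postulate and $\ell\ge r/(2m)$, and for $r=k-1$ we use the example with $r=k-2$. For parts 2 and 3, the prime number theorem gives $q\sim k/\lfloor r/m\rfloor$. It remains to prove the lower bounds.

*Proof of part 1.* Suppose $\rho\le\rho_0=\min\{1/8,\gamma(j,1/4)\}$ and $s\le\rho^{-m}/4$. Then (1) gives $\chi\le1/2+2\rho\le3/4$, and Theorem 1 applies. If $\rho>\rho_0$, the trivial bound $s_j(k,r)\ge1$ suffices.

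*Proof of part 2.* Let $m\in\{1,2\}$, fix $0<\xi<1$, and suppose $s\le\frac{1-\xi}2(4/\rho)^m$. We show that $x_0$ is recovered when $\rho$ is small. Take $H$ from Lemma 3, so that $|H|/k=O(\rho)$. We must exclude (10) and construct $g$.

For both tasks we apply a polynomial to a matrix of intersection sizes, a familiar device for proving rank bounds (see Alon, 2009). Take the Chebyshev polynomial
$$f(t)=t-\rho/2\quad(m=1),\qquad f(t)=t^2-\rho t+\rho^2/8\quad(m=2).$$
It satisfies $|f|\le2(\rho/4)^m$ on $[0,\rho]$. Put
$$\Delta=\rho^{3/4-m},\qquad\sigma^\bullet=\{u\in\sigma:N(u)\le\Delta\},\qquad t_\sigma(\tau)=|\sigma^\bullet\cap\tau|/k .$$
For small $\rho$ we have $\sigma^\bullet\subset\sigma^\circ$. Since $\sum_{u\in\sigma}N(u)\le k+sr=O(k\rho^{1-m})$, we also have $t_\sigma(\sigma)=1-O(\rho^{1/4})$.

Let $M_{\sigma\sigma'}=f(t_{\sigma'}(\sigma))$. The diagonal entries of $M$ tend to $1$ as $\rho\to0$. In each row, the absolute values of the other entries sum to at most $1-\xi$. So for small $\rho$, the matrix $M$ is invertible and $a=M^{-1}\varepsilon$ satisfies $\|a\|_\infty\le2/\xi$, where $\varepsilon$ is the sign vector of $x_0$ on $T$.

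Each $f(t_{\sigma'}(\tau))$ is a combination of the functions $I(S\subset\tau^\circ)$ with $|S|\le m$. Hence (10) would give $\nu^*M=0$, forcing $\nu=0$.

Now let $g(\tau)=\sum_{\sigma'}a_{\sigma'}f(t_{\sigma'}(\tau))$. It has degree at most $m$, and $g(\sigma)=\varepsilon_\sigma$. For $t,t'\ge0$ we have $|f(t)-f(t')|\le|t-t'|(t+t'+\rho)^{m-1}$, so
$$|g(\tau)-g(\sigma)|\le\frac2{\xi k}\sum_{u\in\tau^\circ\triangle\sigma^\circ}\ \sum_{\sigma':\,u\in\sigma'^\bullet}\big(t_{\sigma'}(\tau)+t_{\sigma'}(\sigma)+\rho\big)^{m-1}.$$
The inner sum has at most $\Delta$ terms. For $m=1$ it is at most $\rho^{-1/4}$. For $m=2$, Lemma 1 with $W=\tau$ and with $W=\sigma$ bounds it by $2+3\sqrt\rho\,\Delta=O(\rho^{-3/4})$. In both cases
$$\frac{|H|}k\,|g(\tau)-g(\sigma)|\le O(\rho^{1/4}/\xi)\,d(\tau,\sigma).$$
Thus (4) holds for small $\rho$, and Lemma 3 shows that $x_0$ is recovered.

*Proof of part 3.* By Proposition 1, it suffices to consider the positive side $T$ of a null design $h$, with overlaps at most $j-1$. Let $W$ be the union of its cliques. We prove by induction on $j$ that
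$$|W|\ge(1-o(1))k^2,\qquad s\ge(2-o(1))k^{j-1}\qquad(k\to\infty). \tag{11}$$

Let $j=2$, so that $r=1$. The bound on $s$ is part 2. To bound $|W|$, first suppose $s\ge k^{5/4}$. Lemma 1 with $y\equiv1$ gives $k\le|W|/s+\sqrt{|W|}$. So either $|W|>k^2$ or $\sqrt{|W|}\ge k-k^{3/4}$.

If $s<k^{5/4}$, apply Lemma 3 to $x_0=h_+$ with $g\equiv1$. We obtain $|H|\le256\sqrt k$ and a nonzero $\nu$ satisfying (10). The case $S=\emptyset$ of (10) lets us scale $\nu$ so that $\nu_+$ and $\nu_-$ both sum to one. The case $|S|=1$ gives
$$\phi(u):=\sum_\sigma(\nu_+)_\sigma I(u\in\sigma^\circ)=\sum_\sigma(\nu_-)_\sigma I(u\in\sigma^\circ).$$
The vectors $\nu_\pm$ have disjoint supports and the overlaps are at most one. Multiplying the two expressions therefore gives $\sum_u\phi(u)^2\le1$. Also $\sum_u\phi(u)\ge k-|H|$, and $\phi$ vanishes outside $W$. By the Cauchy–Schwarz inequality, $|W|\ge(k-256\sqrt k)^2$ for large $k$.

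Let $j\ge3$ and $u\in W$. The function $\tau\mapsto h_{\tau\cup\{u\}}$ on the $(k-1)$-subsets of $V\setminus\{u\}$ is a null design with parameters $(j-1,k-1)$. Its positive side has $N(u)$ members, is contained in $W$, and has overlaps at most $j-2$. By induction, $|W|\ge(1-o(1))k^2$ and $N(u)\ge(2-o(1))k^{j-2}$, uniformly in $u$. Since $ks=\sum_{u\in W}N(u)$, (11) follows. ∎

### 4.4 Stable Recovery Theorem

The stability theorem of Jiang et al. needs their irrepresentability constant to be below $1/s$. For overlaps at most $j-2$, exchanging one node of a clique shows that this constant is at least $(k-j)/k$. Their bound then applies only if $s<k/(k-j)$. The next result has no such restriction on $s$.

**Theorem 3.** *Assume case 3 of Theorem 1, and let $b=Ax_0+z$ with $\|z\|_\infty\le\delta$. With $\beta=\eta^2/(100j)$, every solution $\hat x$ of $\mathcal P_{1,\delta}$ satisfies*
$$\|\hat x-x_0\|_1\le10\,\beta^{-2}ks\,\delta .$$

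*Proof.* Let $h=\hat x-x_0$. Then $\|Ah\|_\infty\le2\delta$ and $\|\hat x\|_1\le\|x_0\|_1$. Apply Lemma 2 with $H=\emptyset$. For any choice of signs, its certificate satisfies $|\langle p,h\rangle|\le2s\delta$. Outside $T$ we have $d(\tau)\ge2/k$, so $|p|\le1-\beta^2/(2k)$ there.

With the signs of $x_0$ we get
$$\|x_0\|_1-2s\delta\le\langle p,\hat x\rangle\le\|x_0\|_1-\frac{\beta^2}{2k}\|h_{T^c}\|_1 ,$$
so $\|h_{T^c}\|_1\le4ks\delta/\beta^2$. With the signs of $h_T$, chosen arbitrarily at its zeros, we get $\|h_T\|_1\le2s\delta+\|h_{T^c}\|_1$. Adding the two bounds proves the theorem. ∎

## 5 Conclusions

Radon basis pursuit tolerates overlaps far larger than $j-2$. A crowding index below one gives exact recovery for nonnegative weights, and for signed weights under the conditions of Theorem 1. When only the overlap bound $r$ is known, the number of recoverable cliques has order $(k/r)^{j-1}$, which no method can improve.

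Several questions remain open. For signed weights and $r\ge j$, Theorem 1 needs $k/r$ to exceed a constant that we have not optimized. The leading constant in Theorem 2 is undetermined for $j=3$ with fixed odd $r$, and for $j\ge4$ with $r\ge j$. We have not treated cliques of mixed sizes or the cost of solving the linear program.

## References

- Alon, N. (2009). Perturbed identity matrices have high rank: proof and applications. *Combin. Probab. Comput.* 18.
- Asgari, M. and Soltankhah, N. (2008). On the non-existence of some Steiner $t$-$(v,k)$ trades of certain volumes. arXiv:0806.1390.
- Betti, B., Grate, S., Holleben, T. and Salizzoni, F. (2026). Incidence toric ideals and three-point functions. arXiv:2605.23849.
- Bhattacharya, A., Godinho, A., Majumder, P. and Singhi, N. (2021). Reconstruction of hypergraphs from line graphs and degree sequences. arXiv:2104.14863.
- Bresler, G., Guo, C., Polyanskiy, Y. and Yao, A. (2025). Partial and exact recovery of a random hypergraph from its graph projection. arXiv:2502.14988.
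- Brouwer, A. E., Cohen, A. M. and Neumaier, A. (1989). *Distance-Regular Graphs*. Springer.
- Candès, E. and Fernandez-Granda, C. (2014). Towards a mathematical theory of super-resolution. *Comm. Pure Appl. Math.* 67.
- Candès, E. and Tao, T. (2005). Decoding by linear programming. *IEEE Trans. Inform. Theory* 51.
- Deza, M., Frankl, P. and Singhi, N. (1983). On functions of strength $t$. *Combinatorica* 3.
- Gray, B. D. and Ramsay, C. (2000). On the spectrum of Steiner $(v,k,t)$ trades (I). *J. Combin. Math. Combin. Comput.* 34.
- Jiang, X., Yao, Y., Liu, H. and Guibas, L. (2011). Compressive network analysis. arXiv:1104.4605.
- Johnson, S. M. (1962). A new upper bound for error-correcting codes. *IRE Trans. Inform. Theory* 8.
- Kaufmann, E., Bonald, T. and Lelarge, M. (2015). A spectral algorithm with additive clustering for the recovery of overlapping communities in networks. arXiv:1506.04158.
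- Krotov, D., Mogilnykh, I. and Potapov, V. (2014). To the theory of $q$-ary Steiner and other-type trades. arXiv:1412.3792.
- Kueng, R. and Tropp, J. (2019). Binary component decomposition, Part I: the positive-semidefinite case. arXiv:1907.13603.
- Mao, X., Sarkar, P. and Chakrabarti, D. (2016). On mixed memberships and symmetric nonnegative matrix factorizations. arXiv:1607.00084.
- Morgan, A. and Guo, C. (2026). Achievability of heterogeneous hypergraph recovery from its graph projection. arXiv:2603.01268.
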